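# FORWARD AND REVERSE PRICES AND THE SMOOTHED COMPLEXITY OF NONBIPARTITE WEIGHTED MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact algorithm is given for maximum weight matching in an arbitrary, not necessarily bipartite, graph with $m$ edges. If the weights are independent random variables in $[0,C]$ with densities at most $\phi/C$, the expected number of operations is $O(\phi m\log^2m)$. For constant $\phi$, and in particular for uniformly distributed weights, this is nearly linear on every graph. The same bound holds for independent integer weights in $[0,C]$ that take no value with probability above $\phi/C$, provided $C\ge m^3$. For smaller $C$, a recent algorithm for maximum cardinality matching gives the bound $\phi m^{1+o(1)}$. The method uses node prices that, in the bipartite case, combine the outcomes of forward and reverse auction. These prices show which edges can be deleted and which blossoms can be contracted while all weights are raised by a small common amount.

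**Key words.** weighted matching, blossoms, auction, smoothed analysis, parametric optimization

**AMS subject classifications.** primary, 90C27; secondary, 05C70, 68W40

## 1. Introduction

We are given a graph with $n$ nodes and $m$ edges, and a benefit $a_e\in[0,C]$ for each edge. We want a matching, that is, a set of edges with no common nodes, of maximum total benefit. When the graph is bipartite, this is the assignment problem with inequality constraints on both sides: neither persons nor objects need be assigned.

Bertsekas, Castañon, and Tsaknakis [BCT93] solved problems of this type by combining forward auction, in which persons bid, with reverse auction, in which objects bid. On randomly generated problems they observed running times that grew almost linearly with the number of edges and depended little on $C$. They also noted how little was known about average complexity, and quoted a suggested growth rate of $m\log n$ or $m\log n\log(nC)$. Their observations raise a general question. Does randomness in the benefits alone permit exact solution in nearly linear time, whatever the graph and the benefit range?

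For bipartite graphs with polynomially bounded integer data, nearly linear time is now possible even in the worst case, through minimum cost flow algorithms [CKL22], [Wic26]. For general graphs the bounds are much weaker. Edmonds' algorithm [Edm65] takes $O(n(m+n\log n))$ time [Gab18]. For integer benefits, scaling gives $O(m\sqrt n\log(nC))$ [DPS18], and matrix multiplication gives $\tilde O(Cn^\omega)$ [CGS15]. The problem also reduces to $C$ maximum cardinality problems [HuK12], [Pet12], so the algorithm of [Ope26] gives $Cm^{1+o(1)}$. A $(1-\varepsilon)$-approximation takes $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ time [DuP14]. To our knowledge, no better exact bounds valid for all graphs were known even for independent uniform benefits.

In this paper we show that if the benefits are independent with densities at most $\phi/C$, then on every graph an optimal matching can be found in expected time

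$$O(\phi\,m\log^2m).$$

This includes the smoothed model [SpT04], [BeV06], in which an adversary chooses the graph and the benefits, and each benefit is then perturbed by noise of width $C/\phi$. The bound is smaller than $m\sqrt n$ by a polynomial factor whenever $\phi\le n^{1/2-c}$ for a constant $c>0$. The algorithm is deterministic, does not need to know $\phi$, and is correct on every input.

The method rests on a comparison of forward and reverse auction. Define the *price* of a node to be the loss in optimal benefit caused by deleting it. In a bipartite graph, the price of a person is the profit that the person obtains in forward auction started from zero prices, as the bidding increment tends to zero [Leo83], [DGS86]. The price of an object is obtained in the same way from reverse auction. The *margin* of an edge is its slack with respect to these two numbers, one from each auction. Margins make sense in any graph. If all benefits rise by a small common amount, an edge with a large positive margin keeps its status, while an edge with a large negative margin stays inside a blossom. With random benefits, few edges are of neither kind.

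In §2 we develop the properties of prices and margins. We start from the observation of Cygan, Gabow, and Sankowski [CGS15] that the blossoms of an optimal dual solution can be recovered as connected components of threshold graphs defined by node deletion values. We prove the version that we need, and then study how it responds to a common change in the benefits.

In §3 we give the algorithm. It bisects the range of a parameter, deleting and contracting edges as the interval shrinks. This pattern is familiar from offline and parametric spanning tree algorithms [Epp94], [FSE96]. The main new steps are a reduction of this kind for matchings, and a way to recover the prices of all deleted nodes with one search of Edmonds' algorithm.

In §4 we bound the expected running time. The probabilistic estimates expose one benefit at a time, as in the isolation lemma [MVV87], [BeV06] and in the analysis of successive shortest paths in [BCM15]. For smoothed integer benefits of any range we obtain $\phi m^{1+o(1)}$, using [Ope26], so that $\phi$ replaces $C$ in the bound quoted above. We also treat perfect matchings in graphs that have short augmenting paths.

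The algorithm uses the prices that auctions produce, but it places no bids, and we do not determine the average complexity of the auction algorithms themselves. We also claim no improvement for worst-case benefits, or for perfect matchings in arbitrary graphs.

## 2. Prices and margins for matching problems

Graphs may have parallel edges but no loops. The input graph $G=(V,E)$ has $m\ge2$ edges and no isolated nodes, so $n\le 2m$. Additions, subtractions, halvings, and comparisons take unit time. In §§2 and 3 the benefits are arbitrary real numbers, and ties are allowed.

### 2.1. Edmonds' algorithm

A matching *fills* an odd set $B$ of nodes if it has $(|B|-1)/2$ edges inside $B$. A graph is *factor-critical* if the deletion of any one node leaves a graph with a perfect matching. A *blossom* of a matching is, as usual, an odd alternating cycle whose vertices are single nodes or smaller blossoms. We identify a blossom with its set of nodes.

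DEFINITION 1. Let the edges have values $w_e$. A *certificate* for a matching $M$ consists of numbers $y_i$, a laminar family of blossoms of $M$ together with their cycles, and numbers $z_B\ge0$ for these blossoms. The *slack*

$$y_i+y_j+\sum_{B\ni i,j}z_B-w_e \tag{1}$$

of each edge $e=(i,j)$ must be nonnegative, and must be zero on $M$ and on the cycles.

We use the following standard facts [Edm65], [Gab18].

**(E1)** Given a blossom $B$ and a node $i\in B$, one finds in $O(|B|)$ time a perfect matching of $B-i$ that consists of cycle edges and fills every blossom inside $B$. This is called *rebasing* $B$ at $i$. Summing (1) shows that this matching has maximum value among the perfect matchings of $B-i$.

**(E2)** A *search* starts from a matching with a certificate, maintains a certificate, and takes $O(m+n\log n)$ time. It lowers $y_i$ at all unmatched nodes at a common rate, and lowers no $y_i$ faster. If the matching does not have maximum cardinality, the search ends by augmenting along a path between two unmatched nodes $i,j$, which raises the value by $y_i+y_j$. Otherwise it ends when the dual change becomes unbounded. If $y\ge0$ and $y_i=0$ at all unmatched nodes, the matching has maximum value. In that case every matching of maximum value uses only edges of zero slack and fills every blossom with $z_B>0$.

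**(E3)** If the graph is factor-critical and exactly one node is unmatched, a search ends with all nodes in one blossom. Then $W(k)+y_k$ is independent of $k$, where $W(k)$ is the maximum value of a matching that covers all nodes except $k$.

To see (E3), note that when the dual change is unbounded, all inner blossoms are single nodes. The outer blossoms are odd components of the graph with the inner nodes removed, and they outnumber the inner nodes by one. If there were an inner node, its deletion would therefore leave no perfect matching. So there is a single outer blossom, which is the whole graph by connectivity. Rebasing it at $k$ and summing (1) gives the second assertion.

Suppose now that a graph has a perfect matching with a certificate, and that we add a node $r$ adjacent to all other nodes. The result is factor-critical, since we can omit $k$ by matching $r$ to the mate of $k$. A large $y_r$ extends the certificate. Thus one search computes, for all $k$,

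$$W(r)-W(k)=y_k-y_r. \tag{2}$$

### 2.2. Optimality conditions

We charge a *fee* $\lambda$ for each matched edge, so that the *value* of $e$ is $w_e=a_e-\lambda$. We write $w(N)$ for the value of a matching $N$, and $A(G)$ for the maximum value of a matching of $G$.

We introduce an artificial node $s$, joined to each $i\in V$ by an artificial edge of value zero. Artificial edges never belong to matchings of $G$, and $G-s$ means $G$. A matching of maximum value in $G-k$ is called *$k$-optimal*. Thus $s$-optimal means optimal.

DEFINITION 2. The *price* of a node $i\in V\cup\{s\}$ and the *margin* of a real or artificial edge $e=(i,j)$ are

$$p_i=A(G)-A(G-i),\qquad t_e=p_i+p_j-w_e. \tag{3}$$

The *level* $\tau_i$ of $i\in V$ is the smallest $\theta$ such that $i$ is joined to $s$ by a path with all margins at most $\theta$. We write $R(\theta)=\{i\in V\mid\tau_i\le\theta\}$. A *cluster* is a set of at least two nodes, not containing $s$, that for some $\theta$ is a connected component of the graph of real and artificial edges with margin at most $\theta$.

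The artificial edge at $i$ has margin $p_i\ge0$, so $0\le\tau_i\le p_i$. A node left unmatched by some optimal matching has price and level zero. When the fee must be shown, we write $p_i(\lambda)$, $t_e(\lambda)$, and $R_\lambda(\theta)$.

A matching *splits* at a set $R\subseteq V$ if it is the union of a matching inside $R$ and a perfect matching of $G-R$. We call the latter its *outer part*. If such a matching is $k$-optimal at some fee, with $k\in R\cup\{s\}$, its outer part has maximum benefit among the perfect matchings of $G-R$. Any two matchings of this kind can therefore exchange outer parts without changing their values.

PROPOSITION 1. *Fix the fee, and let $\theta\ge0$ and $k\in V\cup\{s\}$.*

(a) *Every cluster $B$ is odd, and every $k$-optimal matching fills it. For $i\in B$,*
$$A(G-i)=W_B(i)+A(G-B), \tag{4}$$
*where $W_B(i)$ is the maximum value of a perfect matching of $B-i$.*

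(b) *If $k\in R(\theta)\cup\{s\}$, every $k$-optimal matching splits at $R(\theta)$, and its edges inside $R(\theta)$ have margins at most $\theta$.*

(c) *If $k\in V\setminus R(\theta)$, every $k$-optimal matching consists of a matching inside $R(\theta)-i$, an edge $(i,j)$, and a perfect matching of $G-R(\theta)-j-k$. Here $i\in R(\theta)\cup\{s\}$, $j\in V\setminus R(\theta)$, and $j\ne k$. The edge is omitted if $i=s$.*

(d) *For distinct $j,k\in V$,*
$$A(G-j-k)\le A(G)-p_j-p_k+\tau_j. \tag{5}$$

(e) *If a matching $N$ fails to split at $R(\theta')$ for every $\theta'\in[0,\sigma)$, then $w(N)\le A(G)-\sigma$.*

*Proof.* Form $\hat G$ by adding to $G$ a set $K$ of $n+1$ nodes, one of which is $s$. Join these nodes to each other and to all of $V$ by edges of value zero. Give them price zero, and define margins by (3). Let $\hat V=V\cup K$.

If $S$ is a single node of $\hat V$, or $S=\{s,j,k\}$ with distinct $j,k\in V$, every matching of $G-S$ extends to a perfect matching of $\hat G-S$ with the same value. Hence $\hat G$ is factor-critical, and $W(k)=A(G)-p_k$ for all $k\in\hat V$.

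Run Edmonds' algorithm on $\hat G$ until $\hat V$ is a blossom. Let $\mathcal B$ consist of $\hat V$ and the blossoms with $z_B>0$. By (E3), $y_k-p_k$ is constant. Subtract this constant from all $y_k$ and add twice the constant to $z_{\hat V}$, which may become negative. No slack changes, and now $y=p$. For $B\in\mathcal B$, put

$$h(B)=-\sum_{B'\in\mathcal B,\ B'\supseteq B}z_{B'} .$$

Then $h$ is strictly increasing under inclusion. The slack of $e$ is $t_e-h(B_e)$, where $B_e$ is the smallest member of $\mathcal B$ containing both ends of $e$.

Each member $B$ is connected by cycle edges, whose margins are at most $h(B)$. Conversely, an edge of margin at most $\theta'$ lies in a member with $h\le\theta'$. Thus, for every real $\theta'$, the nontrivial components formed by the edges of margin at most $\theta'$ are the maximal members with $h\le\theta'$. Edges meeting $K$ have nonnegative margins, and edges inside $K$ have margin zero. It follows that $\mathcal B$ consists exactly of the clusters and the sets $R(\theta')\cup K$ with $\theta'\ge0$. Moreover, $h(R(0)\cup K)=0$ and $h(R(\tau_j)\cup K)=\tau_j$.

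Let $N$ be a perfect matching of $\hat G-S$. Let $d_B(N)\ge0$ be $(|B|-1)/2$ minus the number of edges of $N$ inside $B$. Summing the slacks over $N$ gives

$$A(G)-\sum_{i\in S}p_i-w(N)=\sum_{e\in N}\bigl(t_e-h(B_e)\bigr)+\sum_{B\in\mathcal B}z_B\,d_B(N). \tag{6}$$

The constant on the left is identified as $A(G)$ by rebasing $\hat V$ at $s$, which makes the right side zero. Note that $d_{\hat V}(N)=(|S|-1)/2$.

For the extension of a $k$-optimal matching, with $S=\{k\}$, the left side of (6) is zero. So this extension uses only edges of zero slack and fills every member of $\mathcal B$. This gives the first assertion of (a). It also gives (4), because an $i$-optimal matching must then match $B-i$ perfectly.

The extension fills $R(\theta)\cup K$. If this set contains $k$, all its other nodes are matched within it, by edges with $t_e=h(B_e)\le\theta$. This is (b). If the set does not contain $k$, exactly one of its nodes is matched to a node $j$ outside. This is (c), where we take $i=s$ if that node lies in $K$.

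For (d), take $S=\{s,j,k\}$. Every member containing $s$ and $j$ has $d_B(N)\ge1$, with equality for $\hat V$. The right side of (6) is therefore at least $-h(R(\tau_j)\cup K)=-\tau_j$.

For (e), take $S=\{s\}$. The sets $R(\theta')\cup K$ with $0\le\theta'<\sigma$ are proper subsets of $\hat V$, and the extension of $N$ fills none of them. Their numbers $z_B$ telescope to a sum of at least $\sigma$. □

We say that a graph is *solved at $\lambda$* if we know an optimal matching and all prices at the fee $\lambda$. This information is enough to restart Edmonds' algorithm.

PROPOSITION 2. *If $G$ is solved at $\lambda$, with optimal matching $M$, then in $O(m\log m)$ time we can compute all margins, levels, and clusters, together with a certificate for $M$. In this certificate $y\ge0$, $y_i=0$ at unmatched nodes, the blossoms with $z_B>0$ are the clusters, and every blossom lies inside a cluster.*

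*Proof.* Sort the edges by margin and merge components in that order, treating equal margins together. This gives the levels, the clusters, and their numbers $h(B)$ and $z_B$ from the preceding proof. It also identifies the edges with $t_e=h(B_e)$, since these join different components of the graph of strictly smaller margins.

For each cluster $B$, contract the maximal clusters properly inside $B$, and keep the edges with $B_e=B$ and $t_e=h(B)$. The resulting graph is factor-critical, because it contains the cycles of the blossom $B$ of the preceding proof, apart from those in the contracted sets. The matching $M$ fills all clusters and has zero slack in (6), so it induces a matching of this graph that misses one vertex. By (E3), applied with zero values, one search organizes this graph into nested cycles. The graphs for different clusters have disjoint edge sets, so all these searches take $O(m\log m)$ time.

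Keep the numbers $z_B$ for clusters, give the intermediate blossoms $z_B=0$, and set

$$y_i=p_i-\tau_i/2 .$$

Then $y\ge0$, and $y_i=0$ at unmatched nodes. Consider an edge $e=(i,j)$. If $B_e$ is a cluster, then $\tau_i=\tau_j$, and the sum of $z_B$ over the clusters containing $e$ is $\tau_i-h(B_e)$. The slack is then $t_e-h(B_e)$, which is nonnegative, and is zero on $M$ and on the cycles.

Otherwise $t_e\ge h(B_e)=\max\{\tau_i,\tau_j\}$, and the slack is $t_e-(\tau_i+\tau_j)/2\ge0$. If $e\in M$, then $t_e=h(B_e)$, and $\tau_i=\tau_j$ by Proposition 1(b), so the slack is zero. □

### 2.3. Dependence on the fee

We need the following exchange property, in which $\oplus$ denotes symmetric difference.

**(X)** For each $k\in V$ there are an optimal matching $M$ and a $k$-optimal matching $N$ such that $M\oplus N$ is either empty or a single path that starts at $k$ with an edge of $M$.

Indeed, a component of $M\oplus N$ that avoids $k$ can be switched in either matching. By the optimality of both, the switch changes neither value, so all such components can be removed.

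PROPOSITION 3.

(a) *When the fee changes by $\delta$, each margin and each level changes by at most $|\delta|$.*

(b) *If at every fee in an interval some cluster contains both $i$ and $j$, then $p_i-p_j$ is constant on that interval.*

(c) *If $\mu\in[\lambda-\delta,\lambda]$, every matching that is optimal at $\mu$ splits at $R_\lambda(\delta)$.*

*Proof.* Each $A(G-k)$ is a continuous piecewise linear function of the fee. Away from finitely many breakpoints, its slope is minus the size of any $k$-optimal matching.

(a) In (X), $|M|-|N|$ is 0 or 1. So each price has slope $0$ or $-1$, and by (3) each margin has slope in $[-1,1]$. Levels are minima of maxima of margins.

(b) By (4), there are an $i$-optimal and a $j$-optimal matching of the same size. Hence $p_i-p_j$ has slope zero away from the breakpoints.

(c) Let $M$ be optimal at $\lambda$, let $M'$ be optimal at $\mu$, and let $P$ be a component of $M\oplus M'$. Let $\Delta_\lambda$ and $\Delta_\mu$ be the changes in value, at the two fees, in going from $M$ to $M\oplus P$. Let $c\in\{-1,0,1\}$ be the change in size. Optimality of $M$ and $M'$ gives

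$$\Delta_\lambda\le0\le\Delta_\mu=\Delta_\lambda+c(\lambda-\mu).$$

If $c\le0$, then $\Delta_\lambda=0$. So $M\oplus P$ is optimal at $\lambda$ and splits at $R_\lambda(\delta)$.

If $c=1$, then $\Delta_\lambda\ge-\delta$, and $P$ starts at a node unmatched by $M$, which has level zero at $\lambda$. Let $\sigma$ be the largest level on $P$ at $\lambda$. For each $\theta\in[0,\sigma)$, some edge of $P$ leaves $R_\lambda(\theta)$. It is not in $M$, so it is in $M\oplus P$. Proposition 1(e) gives $\sigma\le\delta$, so $P$ lies inside $R_\lambda(\delta)$.

In both cases, switching $P$ introduces no edge leaving $R_\lambda(\delta)$ and uncovers no node outside it. Since $M$ splits at this set, so does $M'$. □

## 3. A recursive algorithm for matching problems

At a fee that is at least as large as every benefit, the empty matching is optimal and all prices are zero. We want to lower the fee to zero. Suppose that $G$ is solved at $\lambda$, with optimal matching $M$ and the certificate of Proposition 2. We show how to solve it at $\lambda-\delta$, where $\delta>0$.

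### 3.1. The reduced graph

Let $R=R_\lambda(3\delta)$. Partition $R$ into the components formed by the edges with $t_e(\lambda)<-3\delta$. We call these components *groups*. Each group is a single node or a cluster. The *offset* of a node $i$ in a group $B$ is

$$o_i=p_i(\lambda)-\min_{j\in B}p_j(\lambda).$$

DEFINITION 3. The *reduced graph* $H$ has one node for each group. Its edges are the edges $e=(i,j)$ of $G$ that join different groups and have $t_e(\lambda)\le3\delta$. The benefit of $e$ in $H$ is $a_e-o_i-o_j$.

By construction,

$$|t_e(\lambda)|\le3\delta\qquad\text{for every edge }e\text{ of }H. \tag{7}$$

The *expansion* of a matching $N$ of $H$ is the matching of $G$ made of three parts:

- the edges of $N$;
- the outer part of $M$ with respect to $R$;
- in each group, the matching obtained by rebasing at the end of the edge of $N$ in that group, or at a node of zero offset if there is no such edge.

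The number of added edges does not depend on $N$. We use a superscript $H$ for quantities defined in $H$.

PROPOSITION 4. *Let $\mu\in[\lambda-\delta,\lambda]$ and $\bar\theta=3\delta-(\lambda-\mu)$.*

(a) *The expansion of a matching that is optimal for $H$ at $\mu$ is optimal for $G$ at $\mu$. The edges of $M$ that belong to $H$ form an optimal matching of $H$ at $\lambda$.*

(b) *Each $i\in R_\mu(\bar\theta)$ lies in a group $B$, and $p_i(\mu)=p^H_B(\mu)+o_i$.*

(c) *For $0\le\theta\le\bar\theta$, the set $R_\mu(\theta)$ is the union of the groups in $R^H_\mu(\theta)$. An edge of $H$ with both ends in $R^H_\mu(\theta)$ has the same margin at $\mu$ in $H$ as in $G$.*

*Proof.* We first show that a group $B$ with more than one node is still a cluster at $\mu$. Let $D\supseteq B$ be the component formed by the edges with $t_e(\lambda)<-\delta$. By Proposition 3(a), $D$ is connected by edges of negative margin at every fee in $[\lambda-\delta,\lambda]$, so it always lies in a cluster. By Proposition 3(b), all prices in $D$ change by the same amount between $\lambda$ and $\mu$. Hence all margins inside $D$ change by a common amount $c$, and $|c|\le\delta$.

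An edge leaving $D$ has $t_e(\mu)\ge-2\delta\ge-3\delta+c$. It follows that $B$ is a component of the edges with $t_e(\mu)<-3\delta+c$. Thus $B$ is a cluster at $\mu$, connected by edges of negative margin.

From now on values refer to the fee $\mu$. By (4), $W_B(i)+o_i$ is constant on each group at $\lambda$. It is also constant at $\mu$, because the matchings defining $W_B(i)$ all have the same size. Expansion therefore increases the value of every matching of $H$ by the same number $\kappa$. If the matching misses $B$, we may instead rebase $B$ at any $i\in B$, at a loss of $o_i$. This gives

$$A(G)\ge A(H)+\kappa,\qquad A(G-i)\ge A(H-B)+\kappa-o_i\quad(i\in B). \tag{8}$$

Call a matching of $G$ *admissible* if it splits at $R$ with the same outer part as $M$, fills every group, and uses only edges of $H$ between groups. Its value is at most $\kappa$ plus the value in $H$ of its edges between groups. If it misses $i\in B$, those edges miss $B$, and the bound improves by $o_i$. So the first inequality in (8) is an equality if some optimal matching is admissible, and the second is an equality if some $i$-optimal matching is admissible.

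Let $M'$ be optimal at $\mu$. By Proposition 3(c), we may assume that it agrees with $M$ outside $R_\lambda(\delta)$. It fills the groups by Proposition 1(a). Since $R_\lambda(\delta)\subseteq R_\mu(2\delta)$, Proposition 1(b) shows that its edges inside $R_\lambda(\delta)$ have $t_e(\mu)\le2\delta$, and hence $t_e(\lambda)\le3\delta$. Its other edges inside $R$ belong to $M$, so they also have $t_e(\lambda)\le3\delta$. Thus $M'$ is admissible. When $\mu=\lambda$, we may take $M'=M$. This proves (a).

Let $Q=R_\mu(\bar\theta)$, which is contained in $R$ by Proposition 3(a). For $i\in Q$, take an $i$-optimal matching at $\mu$. Both it and $M'$ split at $Q$, so we may assume that they agree outside $Q$. It fills the groups, and its edges inside $Q$ have $t_e(\mu)\le\bar\theta$, hence $t_e(\lambda)\le3\delta$. It is therefore admissible. From (8) we obtain, for all groups $B$ and all $i\in B$,

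$$p^H_B(\mu)+o_i\ge p_i(\mu),\quad\text{with equality if }i\in Q. \tag{9}$$

This proves (b).

By (9), every edge of $H$ has $t^H_e(\mu)\ge t_e(\mu)$, with equality if both ends are in $Q$. The artificial edge at $B$ has margin at least $p_i(\mu)$ for a node $i\in B$ of zero offset, and at most $p_i(\mu)$ for every $i\in B\cap Q$.

Since groups are connected by edges of negative margin, a path from $s$ in $H$ with margins at most $\theta$ gives such a path in $G$ to every node of its last group. Conversely, a path from $s$ in $G$ with margins at most $\theta\le\bar\theta$ stays in $Q\cup\{s\}$. Its edges have $t_e(\lambda)\le3\delta$, so those between groups belong to $H$. It therefore gives a walk in $H$ with margins at most $\theta$. This proves (c). □

Taking $\mu=\lambda$, we see that $H$ is solved at $\lambda$ as soon as it is constructed.

### 3.2. Recovering the remaining prices

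Suppose that we have solved $H$ at $\mu=\lambda-\delta$. Proposition 4 then gives an optimal matching of $G$, the set $Q=R_\mu(2\delta)$, and the prices on $Q$. To continue, we also need the prices outside $Q$.

The difficulty is that the boundary of $Q$ may cut through blossoms of the old certificate. We avoid it by searching in a larger part of the graph, which overlaps $Q$ and on which the old certificate is intact. Inequality (5) shows that the overlap does no harm.

PROPOSITION 5. *Let $G$ be solved at $\lambda$, and let $\mu=\lambda-\delta$. Given $Q=R_\mu(2\delta)$ and the prices $p_i(\mu)$ for $i\in Q$, all prices at $\mu$ can be computed in $O(m\log m)$ time.*

*Proof.* Values, prices, margins, and levels in this proof refer to $\mu$. Let $R_0=R_\lambda(\delta)$, so that $R_0\subseteq Q$. Form $G^*$ from $G-R_0$ by adding a node $r$, joined to each node $j$ by an edge of value $g_j$. We set $g_j=0$ for $j\in Q\setminus R_0$, and

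$$g_j=\max\Bigl\{0,\ \max_{e=(i,j)\in E,\ i\in Q}(w_e-p_i)\Bigr\}\qquad\text{for }j\notin Q .$$

The matching $M$ splits at $R_0$, and every cluster at $\lambda$ lies either inside or outside $R_0$. So the certificate of Proposition 2 restricts to a certificate for a perfect matching of $G-R_0$. Adding $\delta/2$ to each $y_i$ makes it valid at $\mu$. By (2), one search in $G^*$ computes $W(r)-W(k)$ for all $k$. We show that this difference equals $p_k$ for $k\notin Q$.

Let $M'$ be optimal for $G$ at $\mu$. It splits at $R_0$ by Proposition 3(c), and at $Q$ by Proposition 1(b). Let $\alpha$ be the value of its part inside $R_0$, and $\beta$ the value of its part inside $Q\setminus R_0$. Then $A(G)=\alpha+W(r)$, so it suffices to show that

$$A(G-k)=\alpha+W(k)\qquad\text{for }k\notin Q. \tag{10}$$

First note that $g_j\le p_j-\tau_j$ for every $j$. Indeed, $p_j-\tau_j\ge0$. Also, for an edge $e=(i,j)$ with $i\in Q$ and $j\notin Q$, we have $\tau_i<\tau_j\le\max\{\tau_i,t_e\}$. Hence $t_e\ge\tau_j$, which says that $w_e-p_i\le p_j-\tau_j$.

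A perfect matching of $G^*-k$ consists of an edge $(r,j)$ and a perfect matching $N$ of $G-R_0-j-k$. Together with the part of $M'$ inside $R_0$, $N$ forms a matching of $G-j-k$. By (5),

$$\alpha+w(N)+g_j\le A(G-j-k)+p_j-\tau_j\le A(G)-p_k=A(G-k).$$

This proves that $\alpha+W(k)\le A(G-k)$.

For the reverse inequality, decompose a $k$-optimal matching as in Proposition 1(c). It consists of a matching $N_1$ inside $Q-i$, an edge $(i,j)$, and a perfect matching $N_2$ of $G-Q-j-k$. Together with the part of $M'$ outside $Q$, $N_1$ forms a matching of $G-i$. Hence $w(N_1)\le\alpha+\beta-p_i$, and so

$$A(G-k)\le\alpha+\beta+g_j+w(N_2).$$

This also holds when $i=s$, since $g_j\ge0$. The edge $(r,j)$, the matching $N_2$, and the part of $M'$ inside $Q\setminus R_0$ form a perfect matching of $G^*-k$. Thus $\beta+g_j+w(N_2)\le W(k)$, which proves (10). □

### 3.3. Short intervals

On a sufficiently short interval we use Edmonds' algorithm directly. We call the following procedure the *terminal step*.

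PROPOSITION 6. *A graph with $m$ edges and no isolated nodes that is solved at $\lambda$ can be solved at $\lambda-\delta$ in $O((q+1)m\log(m+1))$ time. Here $q\ge0$ is the amount by which the size of the matching increases.*

*Proof.* Take the certificate of Proposition 2 and add $\delta/2$ to every $y_i$. It is now valid at $\lambda-\delta$, and the unmatched nodes share the smallest number $y_i=\delta/2$. Perform searches until there are no unmatched nodes or their numbers $y_i$ reach zero. By (E2), at most $q+1$ searches produce an optimal matching, with a certificate in which $y\ge0$ and $y_i=0$ at unmatched nodes.

To obtain the prices, take two copies of the graph, each with this matching and certificate. Join the two copies of every node by an edge of value zero, and add this edge to the matching if the node is unmatched. This gives a perfect matching with a certificate. Add a node $r$, joined to all nodes by edges of value zero. Clearly $W(r)=2A(G)$.

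For the first copy $k'$ of a node $k$, we have $W(k')\le A(G-k)+A(G)$. To see that equality holds, take $M$ and $N$ as in (X), and use $N$ in the first copy and $M$ in the second. Match the two copies of each node other than $k$ that both matchings miss. Apart from $k'$ and $r$, exactly one node remains, and we match it to $r$. Therefore $p_k=W(r)-W(k')$, and by (2) one more search gives all prices. □

### 3.4. The complete algorithm

Let $C>0$ be an upper bound on the benefits, and let $\delta_0=C/2^L$ for an integer $L\ge0$ chosen in §4. The algorithm consists of one call for the interval $[0,C]$, starting from the empty matching and zero prices.

TYPICAL CALL FOR THE INTERVAL $[\lambda-\delta,\lambda]$. The input is a graph solved at $\lambda$. The call solves it at $\lambda-\delta$.

*Step 1 (reduce).* Construct the reduced graph $H$, solved at $\lambda$. Set aside its isolated nodes, which are unmatched and have price zero at every fee.

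*Step 2 (lower the fee).* If $H$ has no edges, go to Step 3. If $\delta=\delta_0$, apply the terminal step to $H$. Otherwise make two successive calls on $H$, for the intervals $[\lambda-\delta/2,\lambda]$ and $[\lambda-\delta,\lambda-\delta/2]$.

*Step 3 (recover).* Expand the resulting matching of $H$. Obtain $R_{\lambda-\delta}(2\delta)$ and the prices on it by Proposition 4, and the remaining prices by Proposition 5.

The intervals that can occur are the dyadic subintervals of $[0,C]$ of length at least $\delta_0$. For such an interval, let

$$\nu(\lambda,\delta)=\bigl|\{e\in E:\ |t_e(\lambda)|\le3\delta\}\bigr|,$$

where the margins are those of the *original* graph.

PROPOSITION 7. *For any benefits not exceeding $C$, the algorithm returns a matching of maximum benefit and all prices at fee zero. The reduced graph in the call for $[\lambda-\delta,\lambda]$ has at most $\nu(\lambda,\delta)$ edges. Apart from the terminal steps, the running time is*

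$$O\Bigl(\bigl(m+\textstyle\sum\nu(\lambda,\delta)\bigr)\log m\Bigr), \tag{11}$$

*where the sum is over the dyadic intervals of length at least $\delta_0$.*

*Proof.* Correctness follows from Propositions 4–6 by induction on the length of the interval.

Consider a call for $[\lambda-\delta,\lambda]$ at depth $d$. Let $G_0,\ldots,G_d$ be the inputs of the successive calls leading to it, with $G_0$ the original graph and $G_d$ its own input. Let $e$ be an edge of its reduced graph. In $G_d$, at the fee $\lambda$, both ends of $e$ have level at most $3\delta$, and by (7) its margin lies in $[-3\delta,3\delta]$.

For $l<d$, the graph $G_{l+1}$ is the reduced graph of $G_l$ for an interval that contains $\lambda$ and has length at least $2\delta$. Its isolated nodes have been removed, which affects no other price or level. Proposition 4(c) applies at the fee $\lambda$ with $\bar\theta\ge4\delta$, and carries both properties of $e$ from $G_{l+1}$ to $G_l$. Hence $e$ is counted in $\nu(\lambda,\delta)$.

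On an input with $m'$ edges, Steps 1 and 3 take $O(m'\log m)$ time. Each reduced graph is the input of at most two calls. This gives (11). □

## 4. Expected running time for smoothed problems

We now let the benefits be random. The graph is arbitrary and fixed. Full independence is not needed.

DEFINITION 4. Let $\phi\ge1$. Random benefits $a_e\in[0,C]$ are *$\phi$-smooth* in either of the following cases.

- *Continuous case:* given all other benefits, each $a_e$ has a density bounded by $\phi/C$.
- *Integer case:* $C$ and the benefits are integers and, given all other benefits, each $a_e$ takes no value with probability above $\phi/C$.

In the integer case we round $C$ up to a power of two, which at most doubles $\phi$. In both cases, for a closed interval $I$ determined by the other benefits,

$$\Pr(a_e\in I\mid\text{other benefits})\le2\phi|I|/C, \tag{12}$$

provided $|I|\ge1$ in the integer case.

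PROPOSITION 8. *Let the benefits be $\phi$-smooth, and in the integer case let $\delta_0\ge1$.*

(a) *For every fixed $\lambda$ and every $\delta\ge\delta_0$, the expected value of $\nu(\lambda,\delta)$ is at most $24\phi m\delta/C$.*

(b) *The probability that some terminal step makes two or more augmentations is at most $4\phi m^2\delta_0/C$.*

*Proof.* (a) Fix all benefits except that of $e=(i,j)$. The numbers $A(G-i)$, $A(G-j)$, $\alpha=A(G-e)$, and $\beta=A(G-i-j)$ do not depend on $a_e$. Since $A(G)=\max\{\alpha,\beta+w_e\}$, we have

$$t_e=\alpha+\beta-A(G-i)-A(G-j)+|a_e-\lambda-\alpha+\beta| .$$

So $|t_e|\le3\delta$ confines $a_e$ to the union of two intervals of length $6\delta$. Apply (12) and sum over the edges.

(b) Suppose that the terminal step for $[\lambda-\delta_0,\lambda]$ makes at least two augmentations. Expand its initial and final matchings through all the enclosing reductions. By Proposition 4(a), we obtain matchings $M$ and $M'$ of the original graph, optimal at $\lambda$ and $\lambda-\delta_0$ respectively, with $|M'|\ge|M|+2$.

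At least two components of $M\oplus M'$ are augmenting paths for $M$. Each raises the benefit of $M$ by at least $\lambda-\delta_0$, since otherwise switching it back would improve $M'$. On the other hand, no matching of size $u=|M|+1$ exceeds the benefit of $M$ by more than $\lambda$. Thus two distinct matchings of size $u$ are within $\delta_0$ of the best matching of that size.

Choose an edge $e$ belonging to just one of them. The best size-$u$ matching containing $e$ and the best one avoiding $e$ differ in benefit by at most $\delta_0$. For fixed $e$ and $u$, this confines $a_e$ to an interval of length $2\delta_0$ determined by the other benefits. There are at most $m^2$ pairs $(e,u)$, and (12) gives the bound. □

The following is our main result.

PROPOSITION 9. *Let $G$ be any graph with $m$ edges and $\phi$-smooth benefits. In the integer case, assume that $C\ge m^3$. With $L=\lceil3\log_2m\rceil$, the algorithm finds a matching of maximum benefit, and the prices of all nodes, in expected time*

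$$O(\phi\,m\log^2m).$$

*Proof.* We have $\delta_0\le C/m^3$, and $\delta_0\ge1$ in the integer case. There are $L+1$ interval lengths, and $C/\delta$ dyadic intervals of length $\delta$. By Proposition 8(a), the sum in (11) has expectation at most $24(L+1)\phi m$. So (11) has expectation $O(\phi m\log^2m)$.

By Propositions 6 and 7, the terminal steps that make at most one augmentation also cost no more than (11) in total. By Proposition 8(b), the probability that there is any other terminal step is at most $4\phi/m$.

It remains to bound the cost in that event. If $\mu<\lambda$, every matching optimal at $\mu$ is at least as large as every matching optimal at $\lambda$, as one sees by adding the two optimality inequalities. Number the intervals of length $\delta_0$ consecutively, and expand matchings to the original graph as above. The odd-numbered intervals are disjoint, so their terminal steps make at most $n/2$ augmentations in total. The same holds for the even-numbered intervals. The additional time is therefore $O(nm\log m)$, and its contribution to the expectation is $O(\phi n\log m)$. □

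### 4.1. Integer benefits of arbitrary range

When $C$ is small, many augmentations can occur at the same fee. They can be performed together by a maximum cardinality algorithm, as in [HuK12], [Pet12]. We use the following result of the preprint [Ope26]: a randomized algorithm that always stops within $(n+m)^{1+o(1)}$ time returns a maximum cardinality matching of a simple graph with probability at least $2/3$. Proposition 9 does not depend on this result.

PROPOSITION 10. *Let $G$ be any graph with $\phi$-smooth integer benefits, with no restriction on $C$. A matching of maximum benefit can be found in expected time $O(\phi m\log^2m)$, plus the time for maximum cardinality computations on graphs with at most $m$ edges each and $O(\phi m)$ edges in expected total. With the algorithm of* [Ope26], *the answer is always correct and the expected time is $\phi m^{1+o(1)}$.*

*Proof.* By Proposition 9 we may assume that $C<m^3$. Take $\delta_0=1$, so that $L=O(\log m)$ and (11) again has expectation $O(\phi m\log^2m)$. All fees, prices, offsets, and reduced benefits are integers.

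We modify the beginning of the terminal step for $[\lambda-1,\lambda]$. In the certificate of Proposition 2, keep the edges of zero slack and contract the maximal clusters. Call the result $\bar G$. By (E2), every matching optimal at $\lambda$ induces a matching of $\bar G$, and the two sizes differ by a constant.

Compute a maximum cardinality matching of $\bar G$, ignoring duplicate edges. Take its symmetric difference with the matching induced by the current one, augment along all augmenting components, and rebase the clusters on them. The certificate remains valid, and no matched node becomes unmatched. We obtain a matching of largest size among those optimal at $\lambda$.

Now continue as in Proposition 6. An augmentation made while the unmatched nodes have $y_i>0$ would strictly increase the value at $\lambda-1$. By integrality the increase would be at least 1, so the value at $\lambda$ would not decrease. This would give a larger optimal matching at $\lambda$, which is impossible. Hence no further augmentation occurs.

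A terminal step on $m'$ edges thus takes $O(m'\log m)$ time and one cardinality computation. By Propositions 7 and 8(a), the numbers $m'$ have expected sum $O(\phi m)$.

When using [Ope26], repeat each computation $O(\log m)$ times and keep the largest valid matching, so that the failure probability is at most $1/m$. After a failure, the searches of Proposition 6 make the missing augmentations in $O(mm'\log m)$ time. The answer is unaffected, and the expected extra time is $O(m'\log m)$. □

Arbitrary fixed integer benefits are $\phi$-smooth with $\phi=C$, and Proposition 10 then gives the known bound $Cm^{1+o(1)}$. For independent uniform integer benefits it gives $m^{1+o(1)}$, whatever the range.

### 4.2. Equality constrained problems

Finally, we consider the problem of maximizing the benefit among the matchings of maximum cardinality. This includes the weighted perfect matching problem, as well as the symmetric and asymmetric assignment problems of [BCT93].

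PROPOSITION 11. *Let $\ell\ge1$ be a given integer. Suppose that every matching of $G$ that does not have maximum cardinality has an augmenting path with at most $\ell$ edges. Then, under their respective hypotheses, the bounds of Propositions 9 and 10 hold for finding a maximum benefit matching of maximum cardinality, with $\phi$ replaced by $(\ell+1)\phi$.*

*Proof.* Add $\ell C$ to every benefit. The new benefits lie in $[0,(\ell+1)C]$ and are $(\ell+1)\phi$-smooth. An augmentation along a path with at most $\ell$ edges removes fewer than $\ell/2$ edges, so it raises the new benefit by at least $\ell C-\ell C/2>0$. Every optimal matching for the new benefits therefore has maximum cardinality. Among matchings of that cardinality, the old and new benefits differ by a constant. □

In a bipartite or general Erdős–Rényi random graph whose expected degree exceeds a sufficiently large constant, the hypothesis holds with $\ell=O(\log n)$ with probability tending to one [BMS06]. On such a graph, with independent benefits uniform on $[0,C]$, the equality constrained problem is therefore solved exactly in expected time $O(m\log^3m)$.
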